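\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the Wang--Yan theorems on minimal time
synchronization for parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of two theorems of L. Wang and Q. Yan on the
minimal time exact synchronization of heat equations coupled by a constant
matrix, with internal controls bounded in $L^2$ of space and time. Under either
of their two algebraic hypotheses, the theorems determine the bounds and the
initial states for which an optimal control exists, and characterize the optimal
time and the optimal control. The only result that we quote from control theory
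is the observability inequality for the scalar heat equation. Beyond it, the
proof needs no Carleman estimate, no compactness argument and no analyticity.
\end{abstract}

\section{Introduction}

\subsection{Synchronization and control}

Coupled systems often come to move in unison, as Huygens noticed for pendulum
clocks. In control theory one may ask for this to happen in finite time: a control
acts for a while and is switched off, and from then on all components of the
state agree. This property, called exact synchronization, was introduced for
coupled wave equations by Li and Rao \cite{LR}.

Wang and Yan \cite{WY} asked how fast a system of heat equations can be
synchronized by controls whose energy is bounded. They answered the question in
Theorems 2.1 and 2.2 of their paper (we use the numbering of its arXiv version of
2018). Here both theorems are proved again, with the same hypotheses and
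conclusions, by a shorter argument.

\subsection{Formulation of the problem}

Fix a bounded domain $\Omega\subseteq\mathbb R^d$ ($d\ge1$) of class $C^2$, a
nonempty open set $\omega\subseteq\Omega$ with characteristic function
$\chi_\omega$, and matrices $A\in\mathbb R^{n\times n}$ and
$B\in\mathbb R^{n\times m}$ ($n\ge2$, $m\ge1$). Given $\bm y_0\in L^2(\Omega)^n$ and a
control $\bm u$ in $V\triangleq L^2(0,+\infty;L^2(\Omega)^m)$, let
$\bm y\in C([0,+\infty);L^2(\Omega)^n)$ solve
\begin{equation}\label{eq:y}
\left\{
\begin{array}{lll}
\bm y_t-\Delta\bm y+A\bm y=\chi_\omega B\bm u&\mbox{in}&\Omega\times(0,+\infty),\\
\bm y=\bm 0&\mbox{on}&\partial\Omega\times(0,+\infty),\\
\bm y(0)=\bm y_0&\mbox{in}&\Omega.
\end{array}\right.
\end{equation}
For $T\ge0$, let $V_T$ consist of the elements of $V$ that vanish a.e.\ after time
$T$; in particular $V_0=\{\bm 0\}$. Put $\bm 1\triangleq(1,\dots,1)^\top\in\mathbb R^n$
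and $S\triangleq\{\eta\bm 1:\eta\in L^2(\Omega)\}$. We say that $\bm u$
\emph{synchronizes at $T$} if $\bm u\in V_T$ and $\bm y(t)\in S$ for all $t\ge T$.
For $M>0$, the minimal time control problem $(TP)_M^{\bm y_0}$ is
\begin{equation*}
T(M,\bm y_0)\triangleq\inf\{T\ge0:\ \mbox{some $\bm u$ with $\|\bm u\|_V\le M$
synchronizes at $T$}\}.
\end{equation*}
Two notes complete the formulation.
\begin{description}
\item[$(a_1)$] The number $T(M,\bm y_0)$ is the optimal time, with
$\inf\emptyset=+\infty$. If it is finite, an optimal control is a control of norm
at most $M$ that synchronizes at $T(M,\bm y_0)$.
\item[$(a_2)$] Let $D\in\mathbb R^{(n-1)\times n}$ be given by
$(D\bm x)_i=x_i-x_{i+1}$. It is onto and its kernel is $\mathbb R\bm 1$. Hence
$\bm y\in S$ means $D\bm y=\bm 0$, and $DA\bm 1=\bm 0$ means that all row sums of
$A$ are equal.
\end{description}

\subsection{Aim, motivation and hypotheses}

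\noindent{\bf Aim.} We decide when $(TP)_M^{\bm y_0}$ has an optimal control, and we
characterize the optimal time and the optimal control, with as few tools as we can.

\vskip 5pt
\noindent{\bf Motivation.} A classical way to solve a minimal time problem is to
invert the minimal norm, viewed as a function of the time horizon; see
\cite{Ca,GL,Fa,WZ,QW} and the monograph \cite{WWXZ}. Recent uses of this method
include pointwise constraints \cite{BT} and stochastic equations \cite{YW}.

The proof in \cite{WY} follows this method. It quotes the observability inequality
for coupled systems, which was obtained in \cite{ABDG} through Carleman estimates.
It then minimizes a dual functional by the direct method. It uses analyticity in
time to show that the minimal norm decreases strictly, and compactness to show
that it is right continuous and blows up at $0$. Finally it treats the minimal time
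problem separately (existence, saturation of the constraint, uniqueness,
monotonicity in $M$) before proving that the two problems are equivalent.

We replace these steps by three formulas.
\begin{itemize}
\item The convolution formula (\ref{eq:conv}) recovers an adjoint solution locally
from its observed part. It reduces the observability of the system to that of one
heat equation.
\item The duality identity (\ref{eq:dual}) exhibits all null controls, the smallest
one, and the minimizer of the dual functional.
\item The estimate (\ref{eq:duh}) for Duhamel's integral gives the positivity of the
minimal norm, its blow-up at $0$, and its continuity from both sides.
\end{itemize}
Strict decrease follows from a convex combination of two controls. Nothing then
remains to be proved about the minimal time problem, beyond reading off its
solution. The separate devices have precedents, which are credited where they
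occur; the contribution of this paper is the short route through them.

\vskip 5pt
\noindent{\bf Hypotheses.} As in \cite{WY}, one of the following is assumed throughout.
\begin{itemize}
\item[$(H_1)$] $DA\bm 1=\bm 0$ and $\mbox{rank}(DB,DAB,\dots,DA^{n-2}B)=n-1$.
\item[$(H_2)$] $DA\bm 1\ne\bm 0$ and $\mbox{rank}(B,AB,\dots,A^{n-1}B)=n$.
\end{itemize}
The next two notes allow us to treat them together.
\begin{description}
\item[$(b_1)$] Under $(H_1)$, the matrix $DA$ vanishes on $\ker D$. So
$DA=\widetilde AD$ for a unique $\widetilde A\in\mathbb R^{(n-1)\times(n-1)}$. Set
\begin{equation*}
(k,P,G)\triangleq\left\{\begin{array}{ll}
(n-1,D,\widetilde A)&\mbox{under }(H_1),\\
(n,I_n,A)&\mbox{under }(H_2),
\end{array}\right.
\qquad F\triangleq PB.
\end{equation*}
\item[$(b_2)$] In both cases $PA=GP$. Thus $G^jF=PA^jB$, and
\begin{equation}\label{eq:rank}
\mbox{rank}(F,GF,\dots,G^{k-1}F)=k.
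\end{equation}
\end{description}

\subsection{Plan of the paper}

Section 2 states the theorem. Section 3 turns synchronization into null control and
proves the observability estimate. Section 4 solves the minimal norm problem, and
Section 5 concludes. We write $H\triangleq L^2(\Omega)^k$. The symbols $\|\cdot\|$
and $\langle\cdot,\cdot\rangle$ refer to $H$ for states and to $V$ for controls; for
operators, $\|\cdot\|$ is the operator norm.

\section{Main results}

The statement involves a minimal norm problem and a functional.

\vskip 5pt
\noindent{\bf Minimal norm control problem.} For $T>0$, the problem
$(NP)_T^{\bm y_0}$ is
\begin{equation*}
N(T,\bm y_0)\triangleq\inf\{\|\bm v\|:\ \bm v\mbox{ synchronizes at }T\},
\end{equation*}
and its optimal controls are those attaining the infimum. We put
\begin{equation*}
M(\bm y_0)\triangleq\lim_{T\to+\infty}N(T,\bm y_0).
\end{equation*}

\noindent{\bf The auxiliary functional.} An \emph{adjoint solution} on $[0,T)$ is a
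function $\bm\psi\in C([0,T);H)$ which, for every $\tau\in(0,T)$, is a weak solution of
\begin{equation}\label{eq:adj}
\bm\psi_t+\Delta\bm\psi-G^\top\bm\psi=\bm 0\ \mbox{ in }\Omega\times(0,\tau),\qquad
\bm\psi=\bm 0\ \mbox{ on }\partial\Omega\times(0,\tau).
\end{equation}
Let $X_T$ be the space of functions $\chi_\omega F^\top\bm\psi$, where $\bm\psi$
solves (\ref{eq:adj}) on $(0,T)$ with a final value $\bm\psi(T)\in H$. Let $Y_T$ be
its closure in $L^2(0,T;L^2(\omega)^m)$. Extending by zero, we regard $Y_T$ as a closed
subspace of $V_T$. For $\chi_\omega F^\top\bm\psi\in Y_T$, with $\bm\psi$ an adjoint
solution, define
\begin{equation*}
J_T^{\bm y_0}(\chi_\omega F^\top\bm\psi)\triangleq
\frac12\int_0^T\|\chi_\omega F^\top\bm\psi(t)\|^2_{L^2(\omega)^m}\,\mathrm dt
+\langle\bm\psi(0),P\bm y_0\rangle.
\end{equation*}
Section 4 shows that these definitions make sense.
\begin{description}
\item[$(c_1)$] Each element of $Y_T$ comes from exactly one adjoint solution, and
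$J_T^{\bm y_0}$ has a unique minimizer over $Y_T$. This minimizer is nonzero exactly
when $P\bm y_0\ne\bm 0$.
\item[$(c_2)$] The number $N(T,\bm y_0)$ is finite, and the limit $M(\bm y_0)$ exists
in $[0,+\infty)$.
\end{description}

\begin{Theorem}[Wang and Yan \cite{WY}]\label{th:main}
Assume $(H_1)$ or $(H_2)$, and fix $\bm y_0\in L^2(\Omega)^n$ and $M>0$.
\begin{itemize}
\item[$(i)$] When $P\bm y_0=\bm 0$, the optimal time of $(TP)_M^{\bm y_0}$ is $0$ and
the only optimal control is $\bm 0$. When $P\bm y_0\ne\bm 0$, there is no optimal
control if $M\le M(\bm y_0)$, and there is exactly one, which is nonzero, if
$M>M(\bm y_0)$.
\item[$(ii)$] Let $P\bm y_0\ne\bm 0$ and $M>M(\bm y_0)$. Then $T^*$ is the optimal time
and $\bm u^*$ is the optimal control if and only if $T^*\in(0,+\infty)$,
\begin{equation*}
M=\Big(\int_0^{T^*}\|\chi_\omega F^\top\bm\psi^*(t)\|^2_{L^2(\omega)^m}\,\mathrm dt\Big)^{1/2}
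\end{equation*}
and
\begin{equation*}
\bm u^*(t)=\left\{\begin{array}{ll}
\chi_\omega F^\top\bm\psi^*(t),&0<t<T^*,\\
\bm 0,&t\ge T^*,
\end{array}\right.
\end{equation*}
where $\bm\psi^*$ is the adjoint solution on $[0,T^*)$ such that
$\chi_\omega F^\top\bm\psi^*$ minimizes $J_{T^*}^{\bm y_0}$ over $Y_{T^*}$.
\end{itemize}
\end{Theorem}

\begin{Remark}
Under $(H_1)$ we have $F^\top=B^\top D^\top$, and $P\bm y_0=\bm 0$ means
$\bm y_0\in S$; the statement is then Theorem 2.1 of \cite{WY}. Under $(H_2)$ we have
$F^\top=B^\top$, and $P\bm y_0=\bm 0$ means $\bm y_0=\bm 0$; the statement is then
Theorem 2.2 of \cite{WY}.
\end{Remark}

\section{Preliminaries}

\subsection{Transformation of the problems}

Let $e^{t\Delta}$ be the Dirichlet heat semigroup, acting on each component. Put
$E(t)\triangleq e^{-tG}e^{t\Delta}$ and $\mathcal B\triangleq\chi_\omega F$, so that
$\mathcal B^*=\chi_\omega F^\top$. The Dirichlet problem for
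$\bm z_t-\Delta\bm z+G\bm z=\mathcal B\bm u$ with $\bm z(0)=\bm\xi\in H$ has the solution
\begin{equation}\label{eq:z}
\bm z(t;\bm\xi,\bm u)=E(t)\bm\xi+\int_0^tE(t-r)\mathcal B\bm u(r)\,\mathrm dr,
\end{equation}
and the adjoint solutions are the functions with $\bm\psi(s)=E(t-s)^*\bm\psi(t)$ for
$0\le s\le t<T$. We say that $\bm u$ \emph{steers $\bm\xi$ to zero at $T$} if
$\bm u\in V_T$ and $\bm z(T;\bm\xi,\bm u)=\bm 0$. It then does so at every later time.

The following reduction is taken from \cite{WY}; the row sum condition goes back to
\cite{LR}.

\begin{Lemma}\label{le:red}
A control synchronizes at $T\ge0$ if and only if it steers
$\bm z_0\triangleq P\bm y_0$ to zero at $T$.
\end{Lemma}
\begin{proof}
Since $PA=GP$, we have $P\bm y=\bm z(\cdot;\bm z_0,\bm u)$. If $\bm u$ steers
$\bm z_0$ to zero at $T$, then $P\bm y(t)=\bm 0$, and hence $\bm y(t)\in S$, for $t\ge T$.

Conversely, let $\bm u\in V_T$ and $\bm y=\eta\bm 1$ on $[T,+\infty)$. Under $(H_1)$,
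$P\bm y(T)=D\bm y(T)=\bm 0$. Under $(H_2)$, applying $D$ to (\ref{eq:y}) gives
$\eta DA\bm 1=\bm 0$ in $\Omega\times(T,+\infty)$. So $\eta=0$ there, and
$\bm y(T)=\bm 0$ by continuity.
\end{proof}

\subsection{Observability estimate}

We quote the observability inequality for one heat equation, due to Fursikov and
Imanuvilov \cite{FI} (see also \cite{FZ}, and \cite{LeRo} for smooth domains).

\begin{Lemma}\label{le:heat}
For each nonempty open set $\omega_0\subseteq\Omega$ and each $\theta>0$, there is
$C>0$ such that
\begin{equation*}
\|e^{\theta\Delta}g\|^2_{L^2(\Omega)}\le
C\int_0^\theta\|e^{t\Delta}g\|^2_{L^2(\omega_0)}\,\mathrm dt
\quad\mbox{for all }g\in L^2(\Omega).
\end{equation*}
\end{Lemma}

Some input of this kind cannot be avoided: for $n=2$, $A=0$ and $B=(1,0)^\top$, the
finiteness of $N(T,\bm y_0)$ for all $\bm y_0$ is the null controllability of the
heat equation.

The next estimate is known \cite{ABDG}. We deduce it from Lemma~\ref{le:heat}.

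\begin{Proposition}\label{pr:obs}
For $0\le\tau<T$, there is $C>0$ such that every adjoint solution on $[0,T)$ satisfies
\begin{equation*}
\max_{0\le t\le\tau}\|\bm\psi(t)\|\le C\|F^\top\bm\psi\|_{L^2(\omega\times(0,T))}.
\end{equation*}
\end{Proposition}
\begin{proof}
Write $L\triangleq\partial_t+\Delta$ and $Q\triangleq\omega\times(0,T)$. By
(\ref{eq:rank}), there are matrices $K_j\in\mathbb R^{k\times m}$ with
$\sum_{j=0}^{k-1}K_jF^\top(G^\top)^j=I_k$. Since $L\bm\psi=G^\top\bm\psi$, we get, in
the sense of distributions,
\begin{equation}\label{eq:alg}
\bm\psi=\sum_{j=0}^{k-1}K_jL^j(F^\top\bm\psi)\quad\mbox{in }Q.
\end{equation}

A mean value formula will remove the derivatives. Take
$Q_0\triangleq\omega_0\times(a,b)$, where $\tau<a<b<T$ and $\omega_0$ is a ball with
closure in $\omega$. Choose $\zeta\in C_c^\infty(\mathbb R^{d+1})$, equal to $1$ near the
origin, with $\overline{Q_0}-\mbox{supp}\,\zeta\subseteq Q$. Let $\Gamma$ be minus the
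time-reversed heat kernel of $\mathbb R^d$. Then $L\Gamma=\delta$, and $\Gamma$ is smooth
away from the origin. Hence $\rho\triangleq\delta-L(\zeta\Gamma)$ is a smooth function
supported in $\mbox{supp}\,\zeta$.

The function $\bm\phi\triangleq e^{-tG^\top}\bm\psi$ satisfies $L\bm\phi=\bm 0$. With
convolutions taken in $(x,t)$, it follows that
$\bm\phi-\rho*\bm\phi=(\zeta\Gamma)*L\bm\phi=\bm 0$ in $Q_0$. Equivalently,
$\bm\psi=(\rho e^{tG^\top})*\bm\psi$ in $Q_0$. Insert (\ref{eq:alg}) and move the
derivatives to the kernel:
\begin{equation}\label{eq:conv}
\bm\psi=\kappa*(F^\top\bm\psi)\ \mbox{ in }Q_0,\qquad
\kappa\triangleq\sum_{j=0}^{k-1}L^j(\rho e^{tG^\top})K_j\in C_c^\infty.
\end{equation}
Young's inequality gives
$\|\bm\psi\|_{L^2(Q_0)}\le\|\kappa\|_{L^1}\|F^\top\bm\psi\|_{L^2(Q)}$.

Finally, $\bm\phi(t)=e^{(b-t)\Delta}\bm\phi(b)$ for $t\le b$. Applying
Lemma~\ref{le:heat} with $\theta=b-a$ to each component, we find
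$\|\bm\phi(t)\|\le\|\bm\phi(a)\|\le C\|\bm\phi\|_{L^2(Q_0)}$ for $t\le\tau$. The
matrices $e^{\pm tG^\top}$ are bounded on $[0,T]$, so the estimate follows.
\end{proof}

\begin{Remark}
The identity (\ref{eq:alg}) is the dual form of the algebraic step in the fictitious
control method; see \cite{DL,LL}. Cutting off the fundamental solution is the
textbook way to prove interior regularity; see \cite[Section 4.4]{Ho}.
\end{Remark}

\section{Minimal norm control problem}

\subsection{Characterization of minimal norm controls}

The next proposition is an operator form of the Hilbert uniqueness method of Lions
\cite{Li}; compare \cite[Section 2.3]{Co} and \cite{LPT}. Descriptions of $Y_T$ as in
part $(i)$ appear in \cite{WXZ,WY}.

\begin{Proposition}\label{pr:hum}
Let $T>0$.
\begin{itemize}
\item[$(i)$] Each $\bm f\in Y_T$ equals $\mathcal B^*\bm\psi$ for exactly one adjoint
solution $\bm\psi$ on $[0,T)$, and $R_T\bm f\triangleq\bm\psi(0)$ defines a bounded
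linear operator $R_T:Y_T\to H$.
\item[$(ii)$] The controls that steer $\bm\xi\in H$ to zero at $T$ form the affine
space $-R_T^*\bm\xi+Y_T^\perp$, where $Y_T^\perp$ is the orthogonal complement of
$Y_T$ in $V_T$.
\item[$(iii)$] The function $\bm v_T\triangleq-R_T^*\bm z_0$ is the only optimal control
of $(NP)_T^{\bm y_0}$ and the only minimizer of $J_T^{\bm y_0}$ over $Y_T$.
\end{itemize}
\end{Proposition}
\begin{proof}
$(i)$ Let $\mathcal B^*\bm\psi_i\in X_T$ tend to $\bm f$. By Proposition~\ref{pr:obs},
$(\bm\psi_i)$ is a Cauchy sequence in $C([0,\tau];H)$ for each $\tau<T$. Its limit is an
adjoint solution $\bm\psi$ with $\mathcal B^*\bm\psi=\bm f$. The same proposition
shows that $\bm\psi$ is unique and that $R_T$ is bounded.

$(ii)$ Let $\bm u\in V_T$ and $\bm\psi_T\in H$. Put
$\bm\psi(t)=E(T-t)^*\bm\psi_T$ and $\bm f=\mathcal B^*\bm\psi\in X_T$. By (\ref{eq:z}),
\begin{equation}\label{eq:dual}
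\langle\bm z(T;\bm\xi,\bm u),\bm\psi_T\rangle
=\langle\bm\xi,\bm\psi(0)\rangle+\langle\bm u,\bm f\rangle
=\langle R_T^*\bm\xi+\bm u,\bm f\rangle.
\end{equation}
So $\bm z(T;\bm\xi,\bm u)=\bm 0$ exactly when $R_T^*\bm\xi+\bm u$ is orthogonal to
$X_T$, that is, to $Y_T$.

$(iii)$ By Lemma~\ref{le:red} and $(ii)$, the controls that synchronize at $T$ form
$\bm v_T+Y_T^\perp$. Since $\bm v_T\in Y_T$, it is the only element of least norm.
Moreover, for $\bm f\in Y_T$,
\begin{equation*}
J_T^{\bm y_0}(\bm f)=\tfrac12\|\bm f\|^2-\langle\bm f,\bm v_T\rangle
=\tfrac12\|\bm f-\bm v_T\|^2-\tfrac12\|\bm v_T\|^2.\qedhere
\end{equation*}
\end{proof}

\subsection{Continuity and monotonicity of the minimal norm}

Write $N(T)\triangleq N(T,\bm y_0)=\|\bm v_T\|$. If $\bm z_0=\bm 0$, then
$\bm v_T=\bm 0$ for all $T$ and $M(\bm y_0)=0$. The other case is settled next, which
completes the proof of $(c_1)$ and $(c_2)$.

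\begin{Proposition}\label{pr:N}
If $\bm z_0\ne\bm 0$, then $N$ is positive, strictly decreasing and continuous on
$(0,+\infty)$, and $N(T)\to+\infty$ as $T\to0^+$. Hence $M(\bm y_0)$ exists and $N$ is
a bijection from $(0,+\infty)$ onto $(M(\bm y_0),+\infty)$.
\end{Proposition}
\begin{proof}
Let $\gamma(h)\triangleq\sqrt h\,\sup_{0\le r\le h}\|E(r)\mathcal B\|$, which tends to
$0$ with $h$. By (\ref{eq:z}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:duh}
\|\bm z(h;\bm z_0,\bm v_t)-E(h)\bm z_0\|\le\gamma(h)N(t)\quad\mbox{for }0<h\le t.
\end{equation}

\emph{Step 1. Positivity and blow-up.} For $h=t$, (\ref{eq:duh}) reads
$\|E(t)\bm z_0\|\le\gamma(t)N(t)$. The operator $E(t)$ is injective, since $e^{-tG}$ is
invertible and $e^{t\Delta}$ is injective by the spectral theorem. Thus $N(t)>0$. As
$t\to0^+$ we have $E(t)\bm z_0\to\bm z_0\ne\bm 0$, so $N(t)\to+\infty$.

\emph{Step 2. Strict decrease.} Let $0<s<t$. Let $\bm w$ be the control that is zero on
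$(0,s)$ and is then the translate of $-R_{t-s}^*E(s)\bm z_0$. Both $\bm w$ and
$\bm v_s$ steer $\bm z_0$ to zero at $t$, and so does
$(1-\varepsilon)\bm v_s+\varepsilon\bm w$. The two controls act on disjoint time
intervals, and $N(s)>0$. Hence, for small $\varepsilon>0$,
\begin{equation*}
N(t)^2\le(1-\varepsilon)^2N(s)^2+\varepsilon^2\|\bm w\|^2<N(s)^2.
\end{equation*}

\emph{Step 3. Continuity.} Let $0<a\le s<t$, $h\triangleq t-s$ and
$\bm\xi\triangleq\bm z(h;\bm z_0,\bm v_t)$. The control $\bm v_t(\cdot+h)$ has norm at
most $N(t)$ and steers $\bm\xi$ to zero at $s$. The control $-R_a^*(\bm z_0-\bm\xi)$
steers $\bm z_0-\bm\xi$ to zero at $a$, hence at $s$. Their sum steers $\bm z_0$ to zero
at $s$, so $N(s)\le N(t)+\|R_a\|\,\|\bm z_0-\bm\xi\|$. By (\ref{eq:duh}) and Step 2,
\begin{equation*}
0<N(s)-N(t)\le\|R_a\|\big(\|\bm z_0-E(h)\bm z_0\|+\gamma(h)N(a)\big).
\end{equation*}
For fixed $a$, the right side depends only on $h$ and tends to $0$ with it. So $N$ is
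uniformly continuous on $[a,+\infty)$.
\end{proof}

\begin{Remark}
Mixing in a small late control, as in Step 2, and shifting a control in time, as in
Step 3, are familiar devices; see \cite{WZ,WWXZ}. In \cite{WY} the shift serves to
show that the time optimal control saturates the constraint. What shortens the proof
here is that the bound in Step 3 is uniform in $s$ and $t$. It therefore also gives the
right continuity, for which \cite{WY} takes weak limits.
\end{Remark}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\bm z_0=\bm 0$, the zero control synchronizes at $0$ by Lemma~\ref{le:red}. So the
optimal time is $0$, and every optimal control lies in $V_0=\{\bm 0\}$.

Let $\bm z_0\ne\bm 0$. By Lemma~\ref{le:red}, no control synchronizes at $0$. For $T>0$
the infimum $N(T)$ is attained, so a control of norm at most $M$ synchronizing at $T$
exists exactly when $N(T)\le M$. We now apply Proposition~\ref{pr:N}.

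If $M\le M(\bm y_0)$, no $T$ satisfies $N(T)\le M$, and there is no optimal control.

If $M>M(\bm y_0)$, the equation $N(T)=M$ has a unique root $T_M>0$, and $N(T)\le M$ is
equivalent to $T\ge T_M$. So $T_M$ is the optimal time. The optimal controls are the
controls that synchronize at $T_M$ and have norm at most $M=N(T_M)$. By
Proposition~\ref{pr:hum}$(iii)$, the only one is $\bm v_{T_M}$, and its norm is $M>0$.
This proves $(i)$.

Consequently, $T^*$ and $\bm u^*$ are optimal if and only if $T^*\in(0,+\infty)$,
$\|\bm v_{T^*}\|=M$ and $\bm u^*=\bm v_{T^*}$. Since $\bm v_{T^*}$ is the minimizer of
$J_{T^*}^{\bm y_0}$ over $Y_{T^*}$, extended by zero, this is $(ii)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABDG} F. Ammar-Khodja, A. Benabdallah, C. Dupaix and M. Gonz\'alez-Burgos,
A generalization of the Kalman rank condition for time-dependent coupled linear
parabolic systems, Differ. Equ. Appl. 1 (2009), 427--457.

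\bibitem{BT} J. A. B\'arcena-Petisco and M. Tucsnak, On the homogenization of norm and
time optimal controls for parabolic equations with oscillating coefficients,
arXiv:2609.14622.

\bibitem{Ca} O. C\^arj\u a, The minimal time function in infinite dimensions, SIAM J.
Control Optim. 31 (1993), 1103--1114.

\bibitem{Co} J.-M. Coron, Control and Nonlinearity, American Mathematical Society, 2007.

\bibitem{DL} M. Duprez and P. Lissy, Indirect controllability of some linear parabolic
systems of $m$ equations with $m-1$ controls involving coupling terms of zero or first
order, J. Math. Pures Appl. 106 (2016), 905--934.

\bibitem{Fa} H. O. Fattorini, Infinite Dimensional Linear Control Systems: The Time
Optimal and Norm Optimal Problems, Elsevier, 2005.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, The cost of approximate controllability
for heat equations: the linear case, Adv. Differential Equations 5 (2000), 465--514.

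\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, Controllability of Evolution
Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GL} F. Gozzi and P. Loreti, Regularity of the minimum time function and minimum
energy problems: the linear case, SIAM J. Control Optim. 37 (1999), 1195--1221.

\bibitem{Ho} L. H\"ormander, The Analysis of Linear Partial Differential Operators I,
Springer, 1983.

\bibitem{LeRo} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur,
Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{LPT} H. Lhachemi, C. Prieur and E. Tr\'elat, Null-controllable data for cascade
heat equations: almost sharp spectral spaces and modal critical times, arXiv:2610.14134.

\bibitem{LR} T. Li and B. Rao, Exact synchronization for a coupled system of wave
equations with Dirichlet boundary controls, Chin. Ann. Math. Ser. B 34 (2013), 139--160.

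\bibitem{LL} T. Liard and P. Lissy, A Kalman rank condition for the indirect
controllability of coupled systems of linear operator groups, Math. Control Signals
Systems 29 (2017).

\bibitem{Li} J.-L. Lions, Exact controllability, stabilization and perturbations for
distributed systems, SIAM Rev. 30 (1988), 1--68.

\bibitem{QW} S. Qin and G. Wang, Equivalence between minimal time and minimal norm
control problems for the heat equation, arXiv:1609.06860.

\bibitem{WWXZ} G. Wang, L. Wang, Y. Xu and Y. Zhang, Time Optimal Control of Evolution
Equations, Birkh\"auser, 2018.

\bibitem{WXZ} G. Wang, Y. Xu and Y. Zhang, Attainable subspaces and the bang-bang property
of time optimal controls for heat equations, SIAM J. Control Optim. 53 (2015), 592--621.

\bibitem{WZ} G. Wang and E. Zuazua, On the equivalence of minimal time and minimal norm
controls for internally controlled heat equations, SIAM J. Control Optim. 50 (2012),
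2938--2958.

\bibitem{WY} L. Wang and Q. Yan, Minimal time control of exact synchronization for
parabolic systems, ESAIM Control Optim. Calc. Var. 27 (2021), Paper No. 42;
arXiv:1803.00244.

\bibitem{YW} Y. Wang, Equivalence between time and norm optimal control problems of
stochastic differential equations, arXiv:2606.08219.

\end{thebibliography}

\end{document}
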